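# Exact Extremum Seeking for Wave-PDE Actuation with Distributed Effects: The Sharp Settling-Time Threshold under Noise-Free Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extremum seeking when the input of an unknown scalar map is the spatial integral of an undamped wave equation of known length $D$. The map is locally Lipschitz and strictly unimodal, and the initial wave is unknown and has finite energy. The controller knows the initial actuator position and measures only the map output, continuously and without noise. For every $T>4D$, we construct one controller that, for all such maps and initial states, brings the whole PDE to rest exactly at the optimum by time $T$. The transient obeys a sup-norm bound that does not depend on the map. No deterministic causal controller achieves such settling with $T\le 4D$. For $T<4D$, a fixed fraction of the initial error remains in the worst case, even for quadratic maps with known Hessian and known optimal value. If the initial state is known, the threshold is $2D$. The design keeps the map input on one side of the optimizer and uses the reflected wave to calibrate the map.

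**Keywords:** Extremum seeking; distributed wave models; output feedback; fixed-time convergence; minimal time.

## 1 Introduction

Extremum seeking control (ESC) optimizes an unknown map from measurements of its value. Its modern stability theory starts with [7], where a sinusoidal perturbation provides a gradient estimate and averaging gives convergence to a neighborhood of the optimum. Fixed-time variants for finite-dimensional plants appear in [14].

Actuators described by partial differential equations (PDEs) have been treated for delays [13], diffusion [5] and waves [12]; see the survey [11]. For quadratic maps with delay or diffusion, [17] removes the steady-state bias and obtains local exponential convergence. Prescribed-time designs for delay and PDE actuators, based on chirpy probing and averaging, are developed in [18]. More recently, [3] proved local practical convergence through an Euler–Bernoulli beam using distributed measurements, and [6] treated diffusion systems without measuring the state field.

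Distributed effects, in which the map sees an integral of the PDE state, were studied for delays in [16] and for diffusion in [4]. The closest work to ours is that of Muchave, Coutinho, Oliveira and Krstić [9], who introduced the wave problem considered here. Their Theorem 1 concerns a quadratic map and a controller that uses the distributed state. It states local convergence with ultimate errors $\mathcal O(a+1/\omega)$ in the map input and $\mathcal O(a^2+1/\omega^2)$ in the output, where $a$ and $\omega$ are the probing amplitude and frequency. We know of no earlier result on exact convergence for this plant, or on the least time that it requires.

We settle both questions when the length $D$ is known and the output is noise-free.

1. For any $T>4D$, the error of the full PDE state is zero from time $T$ on. This holds for all finite-energy initial states and all locally Lipschitz, strictly unimodal maps. The controller measures no distributed state, and its tuning does not depend on the map (Theorem 1).
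2. The threshold $4D$, which equals two round trips of the wave, is sharp. It falls to $2D$ if the initial state is known (Theorem 2).

The controller is a switching law, unlike the sinusoidal scheme of [9]. It processes the measured record exactly, and we make no claim of robustness to noise.

Several ingredients are classical. Traveling waves and the control time $2D$ are standard [15], and finite-time output feedback for known linear hyperbolic systems also adds an observation time to a control time [1]. Our barrier combines Nussbaum's oscillating gain [10] with the singular gain of funnel control [2]. The series in Lemma 4 is a classical solution formula for a linear functional equation [8]. The new difficulty is that the only sensor is an unknown, noninjective nonlinearity, driven by an unknown wave. We show that the reflected wave determines both the state and the relevant branch of the sensor in an arbitrarily short time after the first round trip.

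Section 2 formulates the problem, Section 3 constructs the controller, and Section 4 proves the two theorems. Section 5 gives an example and Section 6 concludes.

**Preliminaries:** We write $\partial_x,\partial_t$ for partial derivatives and a dot for the time derivative of a scalar signal. The spaces $L^2$, $H^1$ and $H^2$ are the usual ones, and $H^1$ functions are identified with their continuous representatives. Throughout, $L:=2D$ is the round-trip time.

## 2 Extremum Seeking Control Formulation

### 2.1 Unimodal Maps with Distributed Wave Actuation

The plant is the one in [9]:

$$
\partial_{tt}\alpha=\partial_{xx}\alpha\ \text{ on }(0,D),\qquad \partial_x\alpha(0,t)=0,\qquad \alpha(D,t)=\theta(t), \tag{1}
$$

$$
\Theta(t)=\int_0^D\alpha(x,t)\,dx,\qquad y(t)=Q(\Theta(t)). \tag{2}
$$

The initial state $(\alpha(\cdot,0),\partial_t\alpha(\cdot,0))$ is any element of $H^1(0,D)\times L^2(0,D)$. Inputs belong to $H^1_{\rm loc}[0,\infty)$ and satisfy $\theta(0)=\theta_0:=\alpha(D,0)$, so solutions have finite energy.

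**Assumption 1.** The map $Q:\mathbb R\to\mathbb R$ is locally Lipschitz. For some $\Theta^*$, it is strictly increasing on $(-\infty,\Theta^*]$ and strictly decreasing on $[\Theta^*,\infty)$. We put $y^*=Q(\Theta^*)$.

This class contains the quadratic maps

$$
Q(\Theta)=y^*+\tfrac H2(\Theta-\Theta^*)^2,\qquad H<0, \tag{3}
$$

as well as maps that are bounded, nonconcave, nonsmooth, or degenerate at the maximum.

**Assumption 2.** The controller knows $D$ and $\theta_0$, and it measures $y$ continuously and exactly. It has no other information about $Q$ or the initial state.

A string at rest has $\alpha\equiv\theta$ and $\Theta=D\theta$. The optimal equilibrium is therefore $\alpha\equiv\theta=\Theta^*/D$. The target for $\theta$ is written as $\Theta^*$ in [9], which agrees with this when $D=1$, the value simulated there.

### 2.2 Traveling Waves and Error Dynamics

**Lemma 1.** *The solution of (1) is*

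$$
\alpha(x,t)=v(t-D+x)+v(t-D-x), \tag{4}
$$

*where $v\in H^1_{\rm loc}[-L,\infty)$ satisfies*

$$
v(t)=\theta(t)-v(t-L),\qquad t\ge0. \tag{5}
$$

*Initial states correspond bijectively to the restrictions $v|_{[-L,0]}\in H^1(-L,0)$. Moreover, for $t\ge 0$,*

$$
\Theta(t)=\int_{t-L}^t v(s)\,ds,\qquad \dot\Theta(t)=\theta(t)-2v(t-L)=2v(t)-\theta(t), \tag{6}
$$

*and, for $t\ge L$,*

$$
\Theta(t)+\Theta(t-L)=P(t):=\int_{t-L}^t\theta(s)\,ds. \tag{7}
$$

**Proof.** Relation (4) is inverted by

$$
v(t-D\pm x)=\tfrac12\alpha(x,t)\pm\tfrac12\int_0^x\partial_t\alpha(\xi,t)\,d\xi,\qquad 0\le x\le D. \tag{8}
$$

At $t=0$ this gives the bijection, together with $v(0)+v(-L)=\theta_0$. Hence (5) extends $v$ continuously, and the extension is in $H^1_{\rm loc}$. The function (4) then solves (1). It is the only finite-energy solution, because the difference of two solutions has homogeneous boundary data and conserved energy.

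Integrating (4) in $x$ gives the first identity in (6). Differentiating it and using (5) gives the others. Integrating (5) over $[t-L,t]$ gives (7). ∎

We call (7) the *echo identity*. Its right-hand side is known to the controller.

Let $v^*=\Theta^*/L$. We measure the distance to the optimal equilibrium by

$$
e(t):=\max_{0\le x\le D}\left(\Big|\alpha(x,t)-\frac{\Theta^*}{D}\Big|+\Big|\int_0^x\partial_t\alpha(\xi,t)\,d\xi\Big|\right)=2\max_{t-L\le s\le t}|v(s)-v^*|, \tag{9}
$$

where the equality follows from (8). Thus $e(t)=0$ exactly when the string is at rest at the optimum. Also,

$$
|\theta(t)-\Theta^*/D|\le e(t),\qquad |\Theta(t)-\Theta^*|\le De(t). \tag{10}
$$

### 2.3 Additive Perturbation Signal

Fix $a>0$. Given $h>0$, let $b_k=h(1-2^{-k})$ for $k\ge0$. For $k\ge1$, call $[b_{k-1},b_k]$ the $k$th *slot*, and call its closed second half $J_k$ the $k$th *plateau*. The slot has length $h2^{-k}$.

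Define a continuous signal $S_h$ on $[0,h)$ by

$$
S_h(0)=0,\qquad S_h=a(-16)^k\ \text{ on }J_k, \tag{11}
$$

with linear interpolation on the first half of each slot. Then

$$
|S_h|\le a16^k\quad\text{and}\quad(-1)^kS_h\ge-a16^{k-1}\qquad\text{on }[0,b_k]. \tag{12}
$$

The controller will use only finitely many slots.

**Lemma 2.** *Let $\dot z=S_h+d$ on $[0,b_k]$, where $d$ is continuous, $|d|\le Ba$ and $|z(0)|\le Ba$. If*

$$
8^k>12B(1+1/h), \tag{13}
$$

*then $(-1)^kz>0$ and $(-1)^k\dot z>0$ on $J_k$.*

**Proof.** The first $k-1$ slots contribute at most $\sum_{j=1}^{k-1}ah8^j\le ah8^k/7$ in absolute value to $\int S_h$. The first half of slot $k$ contributes at least $\frac{15}{64}ah8^k$ to $(-1)^k\int S_h$, and the plateau contributes a nonnegative amount. Since $\frac{15}{64}-\frac17>\frac1{12}$, on $J_k$ we have

$$
(-1)^kz\ge \frac{ah8^k}{12}-Ba(1+h)>0,\qquad (-1)^k\dot z\ge a(16^k-B)>0.\qquad ∎
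$$

### 2.4 Control Objective

A *plant* is a map together with an initial state. A controller is *admissible* for a class of plants if two conditions hold:

- It determines $\theta|_{[0,t]}$ deterministically from $\theta_0$ and $y|_{[0,t]}$.
- For every plant in the class, the closed loop has exactly one solution on each interval $[0,t]$, and $\theta\in H^1(0,t)$.

Unlimited memory, switching and instantaneous feedback are allowed. Admissibility has the following consequence.

**(C)** Suppose that two plants have the same $\theta_0$, and that the closed-loop input of the first produces the same output in both on $[0,t]$. Then their closed-loop inputs coincide on $[0,t]$.

A controller *settles by time $T$* if $e(t)=0$ for all $t\ge T$ and all plants in the class. Our objective is to determine the times $T$ for which such a controller exists.

## 3 Boundary Control and Closed-Loop System

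### 3.1 Barrier Design

The output determines $\Theta$ only on one side of $\Theta^*$. The next lemma keeps $\Theta$ on its current side, without knowledge of which side that is.

Given $\bar y\le y^*$ and $\Delta>0$, define for $y<\bar y$

$$
r(y)=\max\Big\{1,\frac{\Delta}{\bar y-y}\Big\},\qquad F(y)=a\,r(y)\sin(\pi r(y)). \tag{14}
$$

The function $F$ is locally Lipschitz and vanishes for $y\le\bar y-\Delta$.

**Lemma 3.** *Let Assumption 1 hold, and consider*

$$
\dot\Theta=F(Q(\Theta))+d(t),\qquad t\in[t',t''],
$$

*with $d$ continuous and $Q(\Theta(t'))<\bar y$. Put $\sigma=\operatorname{sign}(\Theta^*-\Theta(t'))$ and $y=Q(\Theta)$. Suppose that $r(y(t'))\le\rho$ and that $\sigma d\le a\rho$ on $[t',t'']$. Then there is a unique solution on $[t',t'']$, and it satisfies*

$$
\sigma(\Theta^*-\Theta)>0,\qquad y<\bar y,\qquad r(y)\le\rho+2,\qquad |F(y)|\le a(\rho+2).
$$

**Proof.** The vector field is locally Lipschitz in $\Theta$ on the open set $\{Q<\bar y\}$, which excludes $\Theta^*$. The unique maximal solution therefore stays on one side of $\Theta^*$. There, $y$ is a strictly increasing function of $\sigma\Theta$.

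Choose $\bar r\in(\rho,\rho+2]$ with $\sigma\sin(\pi\bar r)=-1$. Suppose that $r(y)$ first reaches $\bar r$ at a time $t>t'$. Then $\sigma\Theta(t)$ exceeds all earlier values of $\sigma\Theta$, so $\sigma\dot\Theta(t)\ge0$. But $\sigma\dot\Theta(t)=-a\bar r+\sigma d(t)<0$, a contradiction.

Hence $r(y)<\bar r$, and $\dot\Theta$ is bounded. The solution stays in a compact subset of $\{Q\le\bar y-\Delta/\bar r\}$, so it extends to $t''$. ∎

### 3.2 Calibration by the Reflected Wave

Consider a solution of (1)–(2) under Assumption 1, and times

$$
0\le s_1<t_1\le t_2:=s_1+L\le t_3\le t_1+L.
$$

Let $y_-$ and $y_+$ be the minimum and maximum of $y$ on $[s_1,t_2]$.

**Lemma 4.** *Suppose that*

1. *$y$ is strictly decreasing on $[s_1,t_1]$;*
2. *$\Theta\ne\Theta^*$ on $[s_1,t_3]$;*
3. *$y(t_+)=y_+$ and $y(t_-)=y_-$ for some times $t_2\le t_+<t_-\le t_3$.*

*Let $q$ be the inverse of $Q$ on the side of $\Theta^*$ that contains $\Theta([s_1,t_3])$. For $\eta\in[y_-,y_+]$, define*

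$$
\tau(\eta)=\min\{t\ge t_+:y(t)=\eta\},\qquad \Phi(\eta)=y(\tau(\eta)-L),
$$

*and set $\eta_0=\eta$, $\eta_{j+1}=\Phi(\eta_j)$ and $P_j=P(\tau(\eta_j))$. Then*

$$
q(\eta)=\frac{P_0}2+\frac12\sum_{j=0}^\infty(-1)^j(P_j-P_{j+1}). \tag{15}
$$

*Consequently, the records of $\theta$ and $y$ up to $t_3$ determine*

$$
v(t)=\frac12\Big(\theta(t)+\frac{d}{dt}q(y(t))\Big),\qquad t\in[s_1,s_1+L]. \tag{16}
$$

**Proof.** By the intermediate value theorem, $\tau(\eta)\in[t_+,t_-]$. Starting from $y_+$, the output must pass a higher level before it reaches a lower one, so $\tau$ is decreasing.

We have $\tau(\eta)-L\in[s_1,t_1]$, where $y$ is decreasing. Hence $\Phi$ is an increasing map of $[y_-,y_+]$ into itself. The sequence $(\eta_j)$ is therefore monotone and converges in $[y_-,y_+]$. This step does not require continuity of $\Phi$.

By condition 2, $\Theta=q(y)$ on $[s_1,t_3]$. The echo identity (7) at time $\tau(\eta_j)$ thus reads

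$$
q(\eta_j)+q(\eta_{j+1})=P_j.
$$

Eliminating the intermediate values gives

$$
q(\eta)=\frac{P_0}2+\frac12\sum_{j=0}^{n-1}(-1)^j(P_j-P_{j+1})+\frac{(-1)^n}{2}\big(q(\eta_n)-q(\eta_{n+1})\big).
$$

The last term tends to zero because $q$ is continuous on $[y_-,y_+]$. This proves (15), and (16) follows from (6). ∎

### 3.3 Output-Feedback Control Law

Fix $T>4D$ and $a>0$, and put

$$
h=\min\{D,(T-4D)/3\}. \tag{17}
$$

The controller has five stages. Each stopping test is applied at the ends of the slots of the current perturbation signal.

**Stage 1 (descent).** Apply

$$
\theta(t)=\theta_0+S_h(t).
$$

Stop after the first plateau on which $y$ is strictly decreasing. Denote this plateau by $[s_0,t_1]$ and its midpoint by $s_1$. Set

$$
\bar y=y(s_0),\qquad \Delta=y(s_0)-y(s_1),\qquad h_1=t_1-s_1,\qquad t_2=s_1+L.
$$

These values define $F$ through (14), and $F(y(t_1))=0$.

**Stage 2 (confinement).** On $[t_1,t_2]$, apply

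$$
\theta(t)=\theta(t_1)+F(y(t)).
$$

Record the minimum $y_-$ and the maximum $y_+$ of $y$ on $[s_1,t_2]$.

**Stage 3 (calibration).** From $t_2$, apply

$$
\theta(t)=\theta(t_1)+F(y(t))+S_{h_1}(t-t_2).
$$

Stop at the first slot end $t_3$ by which, during this stage, $y$ has taken the value $y_+$ and afterwards the value $y_-$. Let $t_+$ be the first time in this stage with $y=y_+$, and compute $v$ on $[s_1,t_2]$ from (15)–(16). From then on, (5) and (6) give the controller $v(t)$ and $\Theta(t)$ in real time.

**Stage 4 (location).** From $t_3$, apply

$$
\theta(t)=\theta(t_3)+S_h(t-t_3).
$$

Stop at the first slot end $t_4$ for which $y|_{[t_3,t_4]}$ attains its maximum at a time $\hat t$ with $\Theta(\hat t)$ in the interior of $\Theta([t_3,t_4])$. Set $\hat v=\Theta(\hat t)/L$.

**Stage 5 (absorption).** For $t\ge t_4$, apply

$$
\theta(t)=v(t-L)+\hat v+\big(v(t_4)-\hat v\big)\max\Big\{0,1-\frac{t-t_4}{h}\Big\}. \tag{18}
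$$

## 4 Stability and Convergence Analysis

The first theorem gives exact global convergence and bounds the transient.

**Theorem 1.** *Consider (1)–(2) under Assumptions 1 and 2, and let $T>4D$ and $a>0$. The controller of Section 3.3 is admissible. For every map and every initial state in $H^1(0,D)\times L^2(0,D)$, and for all $t\ge T$,*

$$
\alpha(\cdot,t)\equiv\theta(t)=\frac{\Theta^*}{D},\qquad \partial_t\alpha(\cdot,t)=0,\qquad \Theta(t)=\Theta^*,\qquad y(t)=y^*. \tag{19}
$$

*Moreover, there is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$, depending only on $D$ and $T$, such that*

$$
\sup_{t\ge0}e(t)\le a\,\gamma\big(e(0)/a\big). \tag{20}
$$

**Proof.** Fix $R$ with $e(0)\le Ra$. The letter $C$ denotes constants that depend only on $R$, $D$ and $T$. Write $z=\Theta-\Theta^*$.

By (5), $v(t)-v^*=(\theta(t)-2v^*)-(v(t-L)-v^*)$. Applying this at most twice shows that, for $t\le2L$,

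$$
|\theta-2v^*|\le Ca\ \text{ on }[0,t]\quad\Longrightarrow\quad |v-v^*|\le Ca\ \text{ on }[-L,t],\quad |z|\le Ca\ \text{ on }[0,t]. \tag{21}
$$

We show that each stopping test succeeds within $C$ slots, and we verify the premise of (21) stage by stage.

*Stage 1.* By (6), $\dot z=S_h+d$ with $d(t)=\theta_0-2v(t-L)$. Since $t<h<L$, equations (9) and (10) give $|d|\le2Ra$ and $|z(0)|\le DRa$.

By Lemma 2, there is an index $k\le C$ such that, if the stage reaches slot $k$, then $z$ has constant sign and $|z|$ is strictly increasing on $J_k$. The output is then strictly decreasing on $J_k$. So the stage stops within $C$ slots, and

$$
t_1<h,\qquad 1/C\le h_1\le h,\qquad |\theta-2v^*|\le Ca\ \text{ on }[0,t_1].
$$

On $[s_1,t_1]$ we have $y\le y(s_1)=\bar y-\Delta<\bar y\le y^*$. Hence $r(y)=1$ and $\Theta\neq\Theta^*$ there. Let $\sigma$ be the constant sign of $\Theta^*-\Theta$ on this interval.

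*Stage 2.* On $[t_1,t_1+L]$, the function

$$
d_0(t)=\theta(t_1)-2v(t-L)
$$

is continuous and is fixed by the evolution up to $t_1$. By (21), $|d_0|\le Ba$ for some constant $B$ with $1\le B\le C$.

During this stage, $\dot\Theta=F(Q(\Theta))+d_0$. Lemma 3 with $\rho=B$ gives a unique solution on $[t_1,t_2]$, with $\sigma z<0$ and $r(y)\le B+2$. Together with Stage 1 and (21), this yields

$$
y_-<y_+<\bar y,\qquad r(y_+)\le B+2,\qquad |z|\le Ca\ \text{ on }[0,t_2]. \tag{22}
$$

*Stage 3.* Here $b_k$ and $J_k$ refer to $S_{h_1}$. Since $t_2+h_1=t_1+L$, the closed loop is

$$
\dot\Theta=F(Q(\Theta))+d_0(t)+S_{h_1}(t-t_2). \tag{23}
$$

Consider (23) with the stopping test ignored. By Lemma 3, it has a unique solution on each interval $[t_2,t_2+b_k]$, and $\sigma z<0$ throughout.

We first show that $y$ reaches $y_+$. Suppose that it does not do so on $[t_2,t_2+b_k]$. Since $y(t_2)\le y_+$, we then have $y<y_+$ on this interval, and (22) gives $|F(y)|\le a(B+2)$. Apply Lemma 2 with $d=F(y)+d_0$. As $h_1\ge1/C$, condition (13) holds for an index $k'\le C$ with $(-1)^{k'}=\sigma$. For $k=k'$ the lemma gives $\sigma z>0$ on $t_2+J_{k'}$, a contradiction. Thus $y$ reaches $y_+$ within the first $k'$ slots.

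We next show that $y$ later falls to $y_-$, so the barrier does not trap it. Take $k>k'$ with $(-1)^k=-\sigma$. By (12), $\sigma S_{h_1}\le a16^{k-1}$ on $[0,b_k]$. Lemma 3 needs only this one-sided bound, and with $\rho=B+2+16^{k-1}$ it gives

$$
|F(y)|\le a(B+4+16^{k-1})\quad\text{on }[t_2,t_2+b_k].
$$

If $7\cdot16^{k-1}\ge2B+4$, then on $t_2+J_k$ we obtain

$$
\sigma\dot z\le a\big(-16^k+16^{k-1}+2B+4\big)\le-\tfrac12a16^k.
$$

This plateau has length $h_12^{-k-1}$ and begins with $\sigma z<0$. Therefore

$$
\sigma z(t_2+b_k)\le-\tfrac14ah_18^k.
$$

By (22), the level $y_-$ is attained on the same side of $\Theta^*$ at a distance of at most $Ca$. Hence $y(t_2+b_k)<y_-$ for some such $k\le C$.

The stage thus stops after $k_3\le C$ slots, at a time $t_3<t_1+L<L+h$. Lemma 3 with $\rho=B+2+16^{k_3}$ gives $|\theta-2v^*|\le Ca$ on $[t_2,t_3]$. All three conditions of Lemma 4 hold, so the values of $v$ and $\Theta$ computed by the controller are exact.

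*Stage 4.* Now $\dot z=S_h(t-t_3)+d$ with $d(t)=\theta(t_3)-2v(t-L)$. Since $t-L<t_3$, implication (21) gives $|d|\le Ca$ and $|z(t_3)|\le Ca$.

Lemma 2, applied to two consecutive indices, shows that $z$ takes both signs within $C$ slots unless the stage has already stopped. Once it has taken both signs, $\Theta^*$ is interior to the swept interval and the test succeeds. Hence $t_4<L+2h\le2L$, and $|\theta-2v^*|\le Ca$ on $[0,t_4]$.

Whenever the test succeeds, $\Theta(\hat t)$ is a local maximizer of $Q$. By Assumption 1 it equals $\Theta^*$, so $\hat v=v^*$.

*Stage 5.* Equations (5) and (18) give

$$
v(t)-v^*=\big(v(t_4)-v^*\big)\max\Big\{0,1-\frac{t-t_4}h\Big\},\qquad t\ge t_4. \tag{24}
$$

Thus $v=v^*$ from time $t_4+h$ on, and (9) gives $e=0$ from time $t_4+h+L$ on. By (17),

$$
t_4+h+L<2L+3h\le T,
$$

which proves (19).

By (21) and (24), $e\le Ca$ at all times. Define $\gamma(R)$ as the supremum of $\sup_te(t)/a$ over all $a>0$ and all plants with $e(0)\le Ra$. This function is finite and nondecreasing, which proves (20).

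Finally, each stage uses only present and past data and has a unique solution. The input is continuous at $t_1,\dots,t_4$. It is Lipschitz on $[0,t_4]$, because finitely many slots are used and, in Stages 2 and 3, $\Theta$ stays in a compact subset of $\{Q<\bar y\}$. It is in $H^1_{\rm loc}$ afterwards by (18) and (24). The controller is therefore admissible. ∎

For $e(0)\le a$ and the quadratic map (3), inequalities (10) and (20) give $|\Theta-\Theta^*|=\mathcal O(a)$ and $|y-y^*|=\mathcal O(a^2)$ during the whole transient. Both errors vanish from time $T$ on. Since $\gamma$ does not depend on $Q$, the result also has a local form.

**Corollary 1.** *Let Assumption 2 hold, and suppose that $Q$ has the properties in Assumption 1 only on $[\Theta^*-\ell,\Theta^*+\ell]$. If $Da\,\gamma(e(0)/a)<\ell$, then (19) and (20) still hold.*

**Proof.** Extend $Q$ from this interval to a map that satisfies Assumption 1. By (10) and (20), the closed loop for the extension keeps $\Theta$ in the interior of the interval. It is therefore also the closed loop for $Q$. ∎

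Such an interval exists around every nondegenerate local maximum of a $C^2$ map. The second theorem shows that the time in Theorem 1 cannot be improved.

**Theorem 2.** *Fix $H<0$ and $y^*\in\mathbb R$.*

*(a) Let $0\le T<4D$ and $\delta>0$. Consider any controller that is admissible for the quadratic maps (3) with these values of $H$ and $y^*$. Some such plant has $e(0)\le\delta$ and*

$$
e(T)\ge\frac{\min\{2D,\,4D-T\}}{8D}\,\delta. \tag{25}
$$

*(b) Let $0<\varepsilon<|H|$. No admissible controller settles by time $4D$ for all initial states and all smooth maps with maximum $y^*$ and $\sup|Q''-H|\le\varepsilon$.*

*(c) Under Assumptions 1 and 2, a controller that settles by time $T$ exists if and only if $T>4D$. If the controller is also given the initial state, one exists if and only if $T>2D$.*

**Proof.** *(a)* Put $s=\max\{0,T-L\}$, so that $s<L$ and $s\in[T-L,T]$. Choose $\psi\in C_c^\infty(s,L)$ with $0\le\psi\le2/(L-s)$ and $\int\psi=1$. Let $\mu=\delta(L-s)/4$.

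The first plant has any optimizer $\Theta^*$ and starts with $v\equiv v^*$, so $e(0)=0$. The second, marked by tildes, has

$$
\tilde\Theta^*=\Theta^*+\mu,\qquad \tilde v(t-L)=v^*+\mu\psi(t),\quad t\in[0,L].
$$

The two plants have the same $\theta_0$, and $\tilde e(0)=2\mu\max|\psi-1/L|\le\delta$.

Drive both with the closed-loop input of the first. By (6), $\tilde\Theta-\Theta$ starts at $\mu$ and has derivative $-2\mu\psi$, which vanishes on $[0,s]$. Hence $\tilde\Theta-\tilde\Theta^*=\Theta-\Theta^*$ and $\tilde y=y$ on $[0,s]$.

By (C), the closed-loop inputs agree on $[0,s]$, and (5) gives $\tilde v(s)=v(s)$. Using (9),

$$
e(T)+\tilde e(T)\ge2|v(s)-v^*|+2|v(s)-v^*-\mu/L|\ge2\mu/L.
$$

One of the two errors is at least $\mu/L$, which is the right-hand side of (25).

*(b)* Suppose that such a controller exists. Take a quadratic plant (3) with $\Theta(0)\ne\Theta^*$. Let $\theta$ be its closed-loop input, and let $z=\Theta-\Theta^*$, which lies in $H^2(0,L)$ by (6).

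Since $z(0)\ne0$, there is a nonnegative $\chi\in C_c^\infty(\mathbb R)$ with

$$
\chi(0)=0,\qquad\chi(z(0))=1,\qquad\chi'(z(0))=\chi'(z(L))=0.
$$

For small $\mu>0$, the function $g(\xi)=\xi+\mu\chi(\xi)$ is an increasing diffeomorphism of $\mathbb R$ that fixes $0$. Put $\tilde z=g\circ z$, and define a second plant by

$$
\tilde v(t-L)=\tfrac12\big(\theta(t)-\dot{\tilde z}(t)\big),\qquad t\in[0,L],
$$

$$
\tilde\Theta^*=\int_{-L}^0\tilde v(\xi)\,d\xi-\tilde z(0),\qquad \tilde Q(\xi)=y^*+\tfrac H2\big(g^{-1}(\xi-\tilde\Theta^*)\big)^2.
$$

As $\mu\to0$, $g^{-1}$ tends to the identity in $C^2$ and equals it outside a fixed compact set. So $\sup|\tilde Q''-H|\le\varepsilon$ for small $\mu$.

The function $\tilde v$ lies in $H^1(-L,0)$. Since $\dot{\tilde z}=\dot z$ at $t=0$ and $t=L$, equation (6) gives $\tilde v(-L)=v(-L)$ and $\tilde v(0)=v(0)$. In particular, the plants have the same $\theta_0$.

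Under the input $\theta$, equation (6) gives $\tilde\Theta-\tilde\Theta^*=\tilde z$ on $[0,L]$, and hence $\tilde y=y$ there. By (C), the closed-loop inputs agree on $[0,L]$. Then (5) gives $\tilde v(L)=v(L)$.

The echo identity (7) at $t=L$ has the same right-hand side for both plants, so

$$
2(\Theta^*-\tilde\Theta^*)=\tilde z(0)-z(0)+\tilde z(L)-z(L)=\mu\big(1+\chi(z(L))\big)>0.
$$

However, $e(2L)=\tilde e(2L)=0$ requires $\Theta^*=Lv(L)=L\tilde v(L)=\tilde\Theta^*$ by (9). This is a contradiction.

*(c)* The first assertion follows from Theorem 1 and part (b).

Suppose now that the initial state is known and $T>2D$. Equations (5), (6) and (8) give $v$ and $\Theta$ from the start. Run Stages 4 and 5 with $t_3=0$ and $h=\min\{D,(T-2D)/2\}$. The proof of Theorem 1 gives $e(t)=0$ for $t\ge L+2h$, and $L+2h\le T$.

If $T\le2D$, then $0\in[T-L,T]$, so $e(T)\ge2|v(0)-v^*|$ for every input. The right-hand side is fixed by the plant and need not vanish. ∎

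**Remark 1.** Asking only for an exactly optimal output from time $T$, together with asymptotic convergence of the state, does not lower the threshold. If $y=y^*$ on $[T,\infty)$, then (6) gives $v(t)=v(t-L)$ there, so $e$ is constant on $[T,\infty)$. Convergence of $e$ to zero then forces $e(T)=0$.

**Remark 2.** The right-hand side of (20) cannot be replaced by a bound that vanishes with $e(0)$. Suppose that a controller keeps $\theta$ constant when the string starts at rest at the optimum. By (C), it does the same for a map that has the same value at $\Theta(0)$ and a different maximizer. It then fails to converge for that map.

## 5 Numerical Example

The following values are computed by hand; no simulation is reported. We take the data of [9]: $D=1$, $H=-2$, $\Theta^*=2$, $y^*=5$ and $a=0.1$. We choose $T=4.75$, so $h=0.25$, and start from rest at $\alpha\equiv0$.

The first plateau is $[0.0625,\,0.125]$. On it, $\theta=-1.6$ and $\Theta$ falls from $-0.05$ to $-0.15$. Stage 1 therefore stops after one slot, with

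$$
\bar y=0.7975,\qquad \Delta=0.2075,\qquad t_2=2.09375.
$$

The proof of Theorem 1 shows that the wave is reconstructed before $t=2.125$ and that $\Theta^*$ is found before $t=2.375$. From $t=4.625$ on, $\alpha\equiv2$ and $y=5$ exactly.

At $T=3.5$, in contrast, (25) shows that every admissible controller leaves an error of at least $\delta/16$ on some plant with the same $H$ and $y^*$ and with $e(0)\le\delta$.

## 6 Conclusion

For the distributed wave actuator of known length $D$, noise-free measurement of the map output suffices for global, exact extremum seeking in a prescribed time. Over locally Lipschitz, strictly unimodal maps and finite-energy initial states, this is possible exactly when the time exceeds $4D$. Not knowing the initial state costs one round trip. Identifying the map and locating its maximizer add an arbitrarily short time.

The design is idealized. It applies exact tests to continuous records, sums the series (15), differentiates the record in (16), and assumes no actuator limits. The transient bound is in the norm (9), not in the energy norm. Accuracy under sensor noise, uncertain $D$, and nonuniform spatial weights in (2) are left for future work.
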